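# Sparse GCA with Few Subjects and Many Datasets

Claude

*Autonomous unpublished manuscript*

## Abstract

Generalized correlation analysis (GCA) extracts the variates shared by $k$ datasets on the same $n$ subjects. Suppose each dataset has $d$ features, of which $s$ carry nonzero loadings. Existing theory for sparse GCA needs $n$ to be at least of order $s\log d$. We ask whether more datasets can make up for missing subjects, and we find the rate of exchange. Let the within-dataset covariances be arbitrary, let $s=d^{o(1)}$ grow, and let $n/s$ tend to a constant larger than one. Then $d^{2(n+s)/(n-s)+o(1)}$ informative datasets are necessary and sufficient for consistent estimation of the shared variates. More generally, we determine the exponent of the minimax error under any bound on the condition number, allowing weak signals and residual correlation between datasets. The upper bound replaces each inverse sample covariance matrix by a maximum likelihood estimator over matrices of factor width $s$. The lower bound hides the signal in a near-collinearity and masks its remaining trace with random decoy features.

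## 1 Introduction

In many studies it is easier to take further measurements on enrolled subjects than to enroll new ones. The outcome is a large collection of datasets on a small cohort, for instance one dataset per gene or per recording site. Generalized correlation analysis [3, 15] summarizes such a collection by a few shared variates.

We use the formulation of Gao and Ma [7]. Let $X=(X_{\{1\}}^\top,\dots,X_{\{k\}}^\top)^\top\sim N(0,\Sigma)$ with $X_{\{i\}}\in\mathbb R^d$, and let $\Sigma_0=\mathrm{diag}(\Sigma_{\{11\}},\dots,\Sigma_{\{kk\}})$. The loading matrix $A=[A_{\{1\}}^\top,\dots,A_{\{k\}}^\top]^\top$ solves
$$
\underset{L\in\mathbb R^{kd\times r}}{\text{maximize}}\ \ \mathrm{Tr}(L^\top\Sigma L)\qquad\text{subject to}\quad L^\top\Sigma_0L=I_r. \tag{1}
$$
We assume that each $A_{\{i\}}$ has at most $s$ nonzero rows, and we observe independent copies $X^{(1)},\dots,X^{(n)}$ of $X$.

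Finding the relevant features of even one dataset takes on the order of $s\log d$ subjects. However, the *common variates* $A^\top X$ are sums over all datasets, and errors in the summands may cancel. This raises a question:

> If $n\ll s\log d$, can the common variates still be estimated, and how many datasets does it take?

The obstacle is the unknown normalization $\Sigma_0$, as the next example shows.

**Example 1.1.** Let $z\sim N(0,1)$ be a latent variable, and let $y_1,\dots,y_k$ be noisy copies of it. Let dataset $i$ consist of $d-1$ independent noise features $v_i$ and one more feature $\beta_i^\top v_i+\epsilon y_i$, where $\beta_i$ is an $(s-1)$-sparse unit vector. The loadings are $s$-sparse, and neither the generalized eigenvalues nor the common variate depend on $\epsilon>0$. Yet no single feature has correlation above order $\epsilon$ with $z$.

One could look for the near-collinearity that isolates $y_i$. But a fixed set of $s$ noise features is collinear to within $\epsilon$ on the sample with probability roughly $\epsilon^{n-s}$, and there are about $d^s$ such sets. We should therefore expect the true relation to be lost among accidental ones until $\epsilon$ is as small as $d^{-s/(n-s)}$.

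### 1.1 Main contributions

First, we propose an estimator of the common variates that needs only $s+r+4$ subjects and no assumption on $\Sigma_0$. It rests on a convex program that interpolates between standardizing a dataset and whitening it. We prove a finite-sample error bound that allows dependence between datasets beyond the common variates.

Next, we prove a lower bound with the same exponent. Together, the bounds give the minimax error up to a factor $d^{o(1)}$, as a function of $n/s$, the generalized eigenvalues and the condition number of $\Sigma_0$.

Finally, we read off the rate of exchange. Consider the latent variable model of [7] with unrestricted noise covariances and with $\lambda_r\asymp k$, where $\lambda_r$ is the $r$th generalized eigenvalue. For growing $s=d^{o(1)}$, the answer is as follows.

| Subjects | Datasets needed for consistency |
|---|---|
| $n\le(1+o(1))s$ | more than any power of $d$ |
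| $n\sim\alpha s$, $\ 1<\alpha<\infty$ | $d^{2(\alpha+1)/(\alpha-1)+o(1)}$ |
| $n\gg s$ and $n\log n\ll s\log d$ | $d^{2+o(1)}$ |
| $n\ge Cs\log d$ | a number growing arbitrarily slowly |

For fixed $s$ and $k=d^\kappa$ with $\kappa>2$, the number of subjects needed is $\frac{\kappa+2}{\kappa-2}s$ up to an additive constant.

### 1.2 Related works

Minimax rates for sparse canonical correlation analysis, the case $k=2$, are due to Gao, Ma, Ren and Zhou [5] and Gao, Ma and Zhou [6]. Gao and Ma [7] and Guan [8] treat several datasets. All these guarantees require $n\gtrsim s\log d$ when $s=d^{o(1)}$. The last two also assume bounded within-dataset spectra, and the lower bound in [7] is for finite $k$.

Additional datasets are known to relax identifiability conditions in noiseless GCA [19]. They also reduce the error of shared subspace estimation under i.i.d. noise [22]. Neither setting involves sparsity or unknown noise covariances.

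Asymptotics with few subjects and many nuisance parameters go back to Neyman and Scott [18] and are well developed for PCA [12]. The method closest to ours is the diversified projection of Fan and Liao [4]. They estimate factors from a fixed number of observations when the noise covariance is bounded, and they suggest building weights from one held-out observation. We borrow that device. For bounded condition number, our upper bound is of their kind and our lower bound is a variant of the usual calculation for sparse spikes [2]. The new results concern unbounded condition numbers.

Several other ingredients have precedents. Factor width was introduced in [1], and Lemma 3.2 is an instance of the duality of John [11] and Kiefer and Wolfowitz [16]. Factors of the form $d^{Cs/n}$ appear in Verzelen's analysis of ultra-high-dimensional regression [20]. Kelner et al. study preconditioners for sparse regression [13] and use planted near-collinearities for computational lower bounds [14]. Moment matching is a standard tool for lower bounds [21].

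### 1.3 Organization of the paper

Section 2 defines the loss and an effective number of datasets. Section 3 presents the estimator. Section 4 states the bounds and their consequences. The appendices contain the proofs.

### 1.4 Notation

We write $\|\cdot\|$ for the Euclidean norm, and $\|\cdot\|_{\rm op}$ and $\|\cdot\|_{\rm F}$ for the operator and Frobenius norms. For a matrix $L$, $\mathrm{Col}(L)$ is its column space, $\sigma_{\min}(L)$ its least singular value, and $\|L\|_{2,0}$ its number of nonzero rows. We put $a\wedge b=\min(a,b)$, $a\vee b=\max(a,b)$, $a_+=a\vee0$, $1/0=\infty$ and $1/\infty=0$. The $N(0,vI)$ density is $\phi_v$, and TV denotes total variation distance. The letter $C$ denotes absolute constants that may change between occurrences. Unlike in [7], $s$ is the sparsity of one dataset.

## 2 Common Variates and the Effective Number of Datasets

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma_0^{-1}\Sigma$. We take $\Sigma A=\Sigma_0A\Lambda_r$, where $\Lambda_r=\mathrm{diag}(\lambda_1,\dots,\lambda_r)$.

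Let $P_i=\mathbb E[\,\cdot\mid X_{\{i\}}]$ act on the linear span of the coordinates of $X$. Then $P_i(a^\top X)=(\Sigma_0^{-1}\Sigma a)_{\{i\}}^\top X_{\{i\}}$. This gives the classical description of GCA [3]: the nonzero $\lambda_j$ are the nonzero eigenvalues of $\sum_iP_i$, the entries of $A^\top X$ are its leading eigenvectors, and
$$
A_{\{i\}}^\top X_{\{i\}}=\Lambda_r^{-1}P_i(A^\top X). \tag{2}
$$

We judge an estimator $\widehat A\in\mathbb R^{kd\times r}$ by the variates it produces for a new subject. Let $P$ and $\widehat P$ be the orthogonal projections onto $\mathrm{Col}(\Sigma^{1/2}A)$ and $\mathrm{Col}(\Sigma^{1/2}\widehat A)$, and define
$$
\mathcal L(\widehat A)=\|(I-\widehat P)P\|_{\rm op}^2 .
$$
This is one minus the smallest squared canonical correlation between $\widehat A^\top X$ and $A^\top X$.

If $\lambda_r\ge\lambda$ and $\lambda_{r+1}\le\mu$, our rates depend on $(k,\lambda,\mu)$ only through the *effective number of datasets*
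$$
k_*=\frac{\lambda^2}{k\mu}.
$$

**Remark 2.1.** The latent variable model of [7] is $X_{\{i\}}=U_{\{i\}}z+e_{\{i\}}$, with $z\sim N(0,I_r)$ and independent Gaussian noises. Then $UU^\top\preceq\Sigma\preceq UU^\top+\Sigma_0$. Hence $\lambda_{r+1}\le1$, and $\lambda_r$ is at least the least eigenvalue of $\sum_i\mathrm{Cov}(\mathbb E[z\mid X_{\{i\}}])$. If on average a dataset explains a fraction $\rho$ of the variance of $z$ in every direction, we may take $k_*=\rho^2k$.

## 3 Whitening with Bounded Factor Width

### 3.1 Motivation

If $\Sigma_0$ were known, we could multiply a subject's feature vector by $\Sigma_0^{-1}$ and use the result as a loading vector. Each block would be only weakly correlated with the truth, but the noise would average out over datasets.

With $n<d$ we need a substitute for $\Sigma_{\{ii\}}^{-1}$. It must amplify every sparse direction of small sample variance, since any of them may carry the signal. Subject to this, it should be as small as possible.

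**Definition 3.1.** The cone $\mathcal C_s$ of matrices of *factor width* at most $s$ consists of all sums $\sum_{|S|=s}\Omega_S$, where $\Omega_S\in\mathbb R^{d\times d}$ is positive semidefinite and supported on $S\times S$.

For a $d\times d$ sample covariance matrix $\widehat S$, consider
$$
\underset{\Omega\in\mathcal C_s}{\text{maximize}}\quad\log\det\Omega-\mathrm{Tr}(\widehat S\Omega). \tag{3}
$$
For $s=1$ the solution is the inverse of the diagonal of $\widehat S$, as in PCA of correlation matrices. For $s=d$ it is $\widehat S^{-1}$, as in classical GCA.

**Lemma 3.2.** *Suppose all $s\times s$ principal submatrices of $\widehat S$ are positive definite. Then (3) has a unique solution $\widehat\Omega=\sum_S\Omega_S\succ0$, and:*

1. *$v^\top\widehat\Omega^{-1}v\le v^\top\widehat Sv$ for every $s$-sparse $v$;*
2. *the numbers $w_S=\mathrm{Tr}(\widehat S\Omega_S)$ satisfy $0\le w_S\le s$ and $\sum_Sw_S=d$.*

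### 3.2 Algorithm

**Algorithm 1: Sparse GCA with few subjects**

**Input:** $X^{(1)},\dots,X^{(n)}$ with $n\ge r$; the sparsity $s$; a number $\nu\le\infty$ such that $\nu^{-1}I\preceq\Sigma_0\preceq\nu I$.

1. If $n<s+r+4$, set $W=I$ and skip to the output.
2. For each $i$, compute $\widehat S_i=(n-r)^{-1}\sum_{j\le n-r}X^{(j)}_{\{i\}}X^{(j)\top}_{\{i\}}$ and the corresponding solution $\widehat\Omega_i$ of (3).
3. Set $W_i=(\widehat\Omega_i^{-1}+\nu^{-1}I)^{-1}$ and $W=\mathrm{diag}(W_1,\dots,W_k)$.

**Output:** $\widehat A=W\,[X^{(n-r+1)},\dots,X^{(n)}]$.

The choice $\nu=\infty$ is always allowed. Program (3) is convex with $\binom ds$ semidefinite blocks, so it has polynomial size for fixed $s$. It is solved separately on each dataset. The output is dense and is not meant to approximate $A$ itself.

## 4 Theoretical Results

**Parameter space.** For $1\le\mu<\lambda$ and $2\le\nu\le\infty$, let $\mathcal F$ be the set of covariance matrices $\Sigma\succeq0$ with $\Sigma_0\succ0$ that satisfy:

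- (i) Sparsity: $\|A_{\{i\}}\|_{2,0}\le s$ for all $i$.
- (ii) Within-dataset spectrum: $\nu^{-1}I\preceq\Sigma_0\preceq\nu I$. This is no restriction if $\nu=\infty$.
- (iii) Eigenvalues: $\lambda_r\ge\lambda$ and $\lambda_{r+1}\le\mu$.

**Asymptotic regime.** The upper bound is non-asymptotic. To compare exponents we use the following regime.

**Assumption 4.1.** As $d\to\infty$, the rank $r$ is fixed and:

- $r<s=d^{o(1)}$, $\ n\ge r$, and $n\log n=o(s\log d)$;
- $k=d^{O(1)}$, $\ \lambda\le k/4$, and $k_*=d^{\kappa+o(1)}$ for some $\kappa>0$;
- $\log\nu^2/\log d\to\theta\in[0,\infty]$.

The critical exponent is expressed through
$$
\psi(\theta,t)=\min\{1+2\theta,\ \ 1+\theta+t,\ \ 2+2t\}.
$$

### 4.1 Error bound for the estimator

**Theorem 4.2.** *Let $T=n^2d^{2(s-1)/(n-r-s+1)}$ if $n\ge s+r+4$, and let $T=\infty$ otherwise. For every $\Sigma\in\mathcal F$ and $u\in(0,1)$, with probability at least $1-3u$, the output of Algorithm 1 satisfies*
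$$
\mathcal L(\widehat A)\le\frac{150\,r^4}{u^5}\cdot\frac{\min\{d\nu^4,\ d\nu^2T,\ d^2T^2\}}{k_*}.
$$

The first term in the minimum is what one gets without whitening. The last is free of the condition number. The quantity $T$ measures how severely the sample can understate the variances of sparse combinations of features.

**Outline of proof.** Part 1 of Lemma 3.2 shows that $W$ retains the signal. Part 2 shows that $\widehat\Omega_i$ spreads its weight over at least $d/s$ supports, which limits how much it amplifies the noise. Condition (iii) controls how the noise accumulates over datasets.

### 4.2 A matching lower bound

**Theorem 4.3.** *Let Assumption 4.1 hold, and put*
$$
t=\liminf_{d\to\infty}\frac{2(s-r-1)}{(n-s)_++2r+6},\qquad\psi=\psi(\theta,t).
$$
*For every sequence of estimators and every $c\in(0,1)$:*

- *(a) if $\kappa<\psi$, then $\sup_{\Sigma\in\mathcal F}\mathbb P\{\mathcal L(\widehat A)\ge1-c\}\to1$;*
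- *(b) if $\kappa\ge\psi$, then $\sup_{\Sigma\in\mathcal F}\mathbb P\{\mathcal L(\widehat A)\ge d^{\psi-\kappa-c}\}\to1$.*

*If $\mu=1$, the suprema may be restricted to the latent variable model of Remark 2.1.*

In case (a), the proof shows that the whole sample is asymptotically independent of the subjects' scores on one latent variable. Nonlinear summaries of the data therefore cannot recover those scores either.

**Outline of proof.** We take Example 1.1 and hide the informative feature among decoys. The decoys form clusters of random sizes, each driven by its own nuisance factor. Changing the latent scores changes the law of the informative feature slightly. We show that almost the same change results from perturbing the cluster intensities, which are unknown. If the clusters have size about $H$, one dataset then carries information of order $\epsilon^4/(dH)$ about the scores, up to subpolynomial factors. The condition number is about $H/\epsilon^2$. Optimizing over $\epsilon^2\ge d^{-t}$ and $H\le d$ gives the three terms of $\psi$.

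### 4.3 The rate of exchange

**Corollary 4.4.** *Let Assumption 4.1 hold with $n\vee s\to\infty$ and $n/s\to\alpha\in[0,\infty]$. Put*
$$
\psi=\psi\Big(\theta,\frac{2}{(\alpha-1)_+}\Big).
$$
*If $\kappa<\psi$, the worst-case loss of every estimator tends to one. If $\kappa\ge\psi$, the minimax rate in probability is $d^{\psi-\kappa+o(1)}$, and Algorithm 1 attains it. For $\nu=\infty$ and $1<\alpha<\infty$, we have $\psi=2(\alpha+1)/(\alpha-1)$.*

**Corollary 4.5.** *Let Assumption 4.1 hold with $s$ fixed and $\nu=\infty$. If $\kappa<2$, no fixed $n$ permits uniformly consistent estimation. If $\kappa>2$, the least such $n$ is*
$$
\frac{\kappa+2}{\kappa-2}\,s+O(1),
$$
*where the remainder is bounded in terms of $r$ and $\kappa$ only.*

The next result shows that, for $\lambda\asymp k$, the polynomial cost disappears once $n\ge Cs\log d$.

**Proposition 4.6.** *If $n\ge C(k/\lambda)^2\{s\log(ed)+\log k\}$, there is an estimator with $\mathcal L\le2\mu/\lambda$ with probability at least $1-1/d$, uniformly over $\mathcal F$.*

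For $\lambda\asymp k$, the range of $n$ in Assumption 4.1 is thus maximal up to the factor $\log n$. We do not determine the exponent inside that window, or when $s$ is a power of $d$.

## A Proof of Main Results

### A.1 Proof of Lemma 3.2

The cone $\mathcal C_s$ is closed and convex and contains $I$. By hypothesis, $\mathrm{Tr}(\widehat S\Omega)\ge c\,\mathrm{Tr}\,\Omega$ on $\mathcal C_s$ for some $c>0$. So the objective tends to $-\infty$ at infinity and at singular matrices. Being strictly concave, it has a unique maximizer.

For $s$-sparse $v$, the derivative in the feasible direction $vv^\top$ is nonpositive. This is part 1.

Both directions $\pm\Omega_S$ are feasible, so $w_S=\mathrm{Tr}(\widehat\Omega^{-1/2}\Omega_S\widehat\Omega^{-1/2})$. These matrices are positive semidefinite, have rank at most $s$, and sum to $I_d$. This gives part 2. ∎

### A.2 Proof of Theorem 4.2

We use the following bound [9, Proposition A.3]. If $G$ is an $a\times b$ standard Gaussian matrix with $a\ge b$, and $l=a-b+1$, then
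$$
\mathbb P\{\sigma_{\min}(G)\le x\}\le(e\sqrt a\,x/l)^{l}. \tag{4}
$$
For $b=1$ this follows from the usual lower tail bound for $\chi^2_a$.

If $n<s+r+4$, we may assume $\nu<\infty$ and replace $W=I$ by $W=\nu I$, which leaves the loss unchanged. Let $\Psi$ denote the minimum in the theorem, and put $B_i=\Sigma_{\{ii\}}^{1/2}W_i\Sigma_{\{ii\}}^{1/2}$.

**Step (1): $\mathbb E\|B_i\|_{\rm F}^2\le5\Psi$.** Since $W_i\preceq\nu I$, we have $\|B_i\|_{\rm op}\le\nu^2$. Thus
$$
\|B_i\|_{\rm F}^2\le\min\{d\nu^4,\ \nu^2\,\mathrm{Tr}B_i,\ (\mathrm{Tr}B_i)^2\}.
$$
It suffices to show that $\mathbb E(\mathrm{Tr}B_i)^2\le5d^2T^2$ when $l=n-r-s+1\ge5$. In this case the hypothesis of Lemma 3.2 holds almost surely.

Let $D_S$ be the maximum of $v^\top\Sigma_{\{ii\}}v/v^\top\widehat S_iv$ over nonzero $v$ supported on $S$. It is distributed as $(n-r)/\sigma_{\min}^2(G)$, with $G$ of size $(n-r)\times s$. By (4), $\mathbb P(D_S>x)\le(n^2/x)^{l/2}$. Therefore
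$$
\mathbb E(D_S^2-T^2)_+\le\int_T^\infty2x\,(n^2/x)^{l/2}\,dx\le4T^2(n^2/T)^{l/2}=4T^2d^{1-s}.
$$
Since $W_i\preceq\widehat\Omega_i$, we have $\mathrm{Tr}B_i\le\sum_Sw_SD_S$. By the Cauchy–Schwarz inequality and Lemma 3.2,
$$
(\mathrm{Tr}B_i)^2\le d\sum_Sw_SD_S^2\le d^2T^2+ds\sum_S(D_S^2-T^2)_+ .
$$
Take expectations and use $s\binom ds\le d^s$.

**Step (2): the noise.** Put
$$
Z=\Sigma^{1/2}A\Lambda_r^{-1/2},\qquad\Pi=I-ZZ^\top,\qquad B=\Sigma^{1/2}W\Sigma^{1/2}.
$$
The columns of $Z$ are orthonormal leading eigenvectors of $\Sigma^{1/2}\Sigma_0^{-1}\Sigma^{1/2}$, so
$$
\|\Pi\Sigma^{1/2}\Sigma_0^{-1/2}\|_{\rm op}^2\le\mu. \tag{5}
$$
Since $W\Sigma_0W$ is block diagonal,
$$
\|\Pi B\|_{\rm F}^2\le\mu\|\Sigma_0^{1/2}W\Sigma^{1/2}\|_{\rm F}^2=\mu\,\mathrm{Tr}(W\Sigma_0W\Sigma)=\mu\sum_i\|B_i\|_{\rm F}^2 .
$$
We can write $\Sigma^{1/2}\widehat A=BG$, where $G$ is a $kd\times r$ standard Gaussian matrix independent of $W$. Hence $\mathbb E\|\Pi BG\|_{\rm F}^2\le5r\mu k\Psi$.

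**Step (3): the signal.** Let $\zeta=\mathrm{Tr}(A^\top W^{-1}A)$. Each column of each $A_{\{i\}}$ is $s$-sparse, and $\nu^{-1}I\preceq\Sigma_0$. So part 1 of Lemma 3.2 gives $\mathbb E\zeta\le2r$. This bound also holds for $W=\nu I$.

Because $(W^{1/2}\Sigma_0A)^\top(W^{-1/2}A)=I_r$, the matrix Cauchy–Schwarz inequality gives $A^\top\Sigma_0W\Sigma_0A\succeq(A^\top W^{-1}A)^{-1}$. Thus
$$
Z^\top BZ=\Lambda_r^{1/2}A^\top\Sigma_0W\Sigma_0A\Lambda_r^{1/2}\succeq(\lambda/\zeta)I_r .
$$
Given $W$, we have $Z^\top BG=(Z^\top B^2Z)^{1/2}G_0$, with $G_0$ an $r\times r$ standard Gaussian matrix. Since $Z^\top B^2Z\succeq(Z^\top BZ)^2$, it follows that $\sigma_{\min}(Z^\top BG)\ge(\lambda/\zeta)\sigma_{\min}(G_0)$.

**Step (4): conclusion.** By Markov's inequality and (4), with probability at least $1-3u$,
$$
\|\Pi BG\|_{\rm F}^2\le\frac{5r\mu k\Psi}{u},\qquad\zeta\le\frac{2r}u,\qquad\sigma_{\min}(G_0)\ge\frac{u}{e\sqrt r}.
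$$
On this event $BG$ has rank $r$, and its largest principal angle with $\mathrm{Col}(Z)$ satisfies
$$
\mathcal L(\widehat A)\le\frac{\|\Pi BG\|_{\rm op}^2}{\sigma_{\min}^2(Z^\top BG)}\le\frac{20e^2r^4}{u^5}\cdot\frac{\Psi}{k_*}.
$$
Since $20e^2<150$, the proof is complete. ∎

### A.3 Proofs of Corollaries 4.4 and 4.5

Take $u=1/\log d$ in Theorem 4.2, and note that $n=d^{o(1)}$.

In Corollary 4.4, both $\log T/\log d$ and the ratio in Theorem 4.3 converge to $2/(\alpha-1)_+$. The two theorems then give the claim.

In Corollary 4.5, the case $\kappa<2$ follows from $\psi(\infty,t)\ge2$. For $\kappa>2$, Theorem 4.2 gives consistency whenever $n\ge s+r+4+4s/(\kappa-2)$. By Theorem 4.3(a), consistency requires
$$
(n-s)_+\ge\frac{4(s-r-1)}{\kappa-2}-2r-6 .
$$
If the right side is positive, this is the desired lower bound. Otherwise $s$ is bounded in terms of $r$ and $\kappa$, and the lower bound is trivial. ∎

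### A.4 Proof of Proposition 4.6

Let $\widehat\Sigma$ be the sample covariance matrix and $\widehat\Sigma_0$ its block diagonal part. Let $\widetilde A$ maximize the least eigenvalue of $L^\top\widehat\Sigma L$, subject to $L^\top\widehat\Sigma_0L=I_r$ and $\|L_{\{i\}}\|_{2,0}\le s$ for all $i$.

Apply the standard concentration bound for Gaussian sample covariance matrices to each of the at most $k^2d^{2s}$ pairs of supports. With probability at least $1-1/d$, for all $i,j$ and all $s$-sparse $v,v'$,
$$
|v^\top(\widehat\Sigma_{\{ij\}}-\Sigma_{\{ij\}})v'|\le\frac{\lambda}{10k}\,\|\Sigma_{\{ii\}}^{1/2}v\|\,\|\Sigma_{\{jj\}}^{1/2}v'\|.
$$
Let $x$ have $s$-sparse blocks and satisfy $x^\top\Sigma_0x=1$. Summing over blocks and using $\lambda\le\lambda_1\le k$ gives
$$
|x^\top(\widehat\Sigma-\Sigma)x|\le\lambda/10,\qquad|x^\top\widehat\Sigma_0x-1|\le1/10.
$$
So the sample Rayleigh quotient is at least $9\lambda/11$ on $\mathrm{Col}(A)$, and hence also on $\mathrm{Col}(\widetilde A)$. Every $x\in\mathrm{Col}(\widetilde A)$ with $x^\top\Sigma_0x=1$ therefore has $x^\top\Sigma x\ge\lambda/2$. By (5), $\|\Pi\Sigma^{1/2}x\|^2\le\mu$. Thus $\mathcal L(\widetilde A)\le2\mu/\lambda$. ∎

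## B Proof of Lower Bound

An estimator can ignore extra subjects, and Assumption 4.1 still holds with $n\vee s$ in place of $n$. So we assume $n\ge s$. Put
$$
q=s-r,\qquad N=n+r+1,\qquad b=\lfloor\mu\rfloor,\qquad K=\lfloor k/b\rfloor,\qquad\rho=3\lambda/k\le3/4.
$$
Then $K\rho^2\le18k_*$. Since $k/\mu\ge\lambda/\mu\ge k_*\to\infty$, we have $K\to\infty$ and $bK/k\to1$.

Call an event *negligible* if its probability decays faster than every power of $d$. Since $K=d^{O(1)}$, a union of $K$ copies of a negligible event is negligible.

Assumption 4.1 gives $N\log N=o(q\log d)$. Treating the cases $N\ge\sqrt{\log d}$ and $N<\sqrt{\log d}$ separately, we also get $N\log\log d=o(q\log d)$. Hence we can fix a sequence $\eta\to0$ with
$$
N\log d=\eta^{-o(1)},\qquad\eta^{-N}=d^{o(q)}. \tag{6}
$$
As $q\le N$, both $1/\eta$ and $N$ are $d^{o(1)}$.

### B.1 Proof of Theorem 4.3

Let $y=\sqrt\rho\,z+\sqrt{1-\rho}\,\xi$, where $z$ and $\xi$ are independent standard normals. A *source* is a random vector $x\in\mathbb R^{d-r+1}$ that is a linear function of $y$ and of a Gaussian vector independent of $(z,\xi)$. It is *active* if $y$ is a linear combination of at most $q+1$ of its coordinates. It is *inactive* if it does not involve $y$.

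A prior on sources is *admissible* if two conditions hold. The source is active with probability at least $0.45$. Outside a negligible event, it is either active or inactive, and $\mathrm{Cov}(x)$ is nonsingular with spectrum in $[1/\nu,\nu]$.

Let $\mathsf P_{\mathbf z}$ be the law of $N$ independent copies of $x$, given their latent values $\mathbf z\in\mathbb R^N$, averaged over the prior.

**Proposition B.1.** *For every $\gamma<\psi(\theta,t)$ there is an admissible prior such that, uniformly over $\|\mathbf z\|^2,\|\mathbf z'\|^2\le N\log(1/\eta)$,*
$$
\mathrm{TV}(\mathsf P_{\mathbf z}^{\otimes K},\mathsf P_{\mathbf z'}^{\otimes K})\le\big(K\rho^2d^{-\gamma+o(1)}\big)^{1/2}\|\mathbf z-\mathbf z'\|+o(1).
$$

We first deduce the theorem from this proposition.

**Step (1): a prior on $\mathcal F$.** Draw $K$ sources independently from the prior. They share $z$, and all their other Gaussian variables are independent. Write $y_a$ for the variable $y$ of source $a$.

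To source $a$ append the coordinates $y_{a,l}=\sqrt\rho\,z_l+\sqrt{1-\rho}\,\xi_{a,l}$ for $2\le l\le r$, using fresh standard normals. Repeat each resulting dataset $b$ times. Fill the other $k-bK$ datasets with independent standard normal noise. If $\mu=1$, this is a latent variable model.

With probability $1-o(1)$, none of the exceptional events occurs and the number $K_1$ of active sources is at least $0.4K$. The operator $\sum_iP_i$ is then an orthogonal direct sum of three kinds of terms:

- $b\sum_{a\text{ active}}y_a\otimes y_a$;
- $b\sum_ay_{a,l}\otimes y_{a,l}$, for $2\le l\le r$;
- projections onto variables private to one source or noise dataset, multiplied by $b$ or $1$.

The top eigenvalue of each of the first $r$ terms is at least $bK_1\rho$, which exceeds $\lambda$ for large $d$. All other eigenvalues are at most $b\le\mu$. The common variates are spanned by $\bar y=\sum_{a\text{ active}}y_a$ and the sums $\sum_ay_{a,l}$. By (2), each $A_{\{i\}}$ has at most $(q+1)+(r-1)=s$ nonzero rows. So $\Sigma\in\mathcal F$.

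Moreover,
$$
1-\mathrm{corr}^2(\bar y,z)=\frac{1-\rho}{1+(K_1-1)\rho}\le\frac1{K_1\rho}\le\frac\mu\lambda\le\frac1{k_*}.
$$
Let $\mathcal E^2\le1$ be the conditional variance of $z$ given $\widehat A^\top X$, with $\widehat A$ and the parameters held fixed. The triangle inequality gives
$$
\mathcal E\le\mathcal L(\widehat A)^{1/2}+k_*^{-1/2}. \tag{7}
$$

**Step (2): a statistic that reflects $\mathcal E$.** Compute $\widehat A$ from the first $n$ of $N$ subjects. Let $Y\in\mathbb R^{(r+1)\times r}$ contain the values of $\widehat A^\top X$ for the last $r+1$ subjects, and let $\mathbf z_{\rm new}$ contain their latent values. Choose a unit vector $o=o(Y)$ orthogonal to $\mathrm{Col}(Y)$.

Given $\widehat A$ and the parameters, $\mathbf z_{\rm new}$ is the sum of a vector in $\mathrm{Col}(Y)$ and an $N(0,\mathcal E^2I)$ vector independent of $Y$. So $\langle o,\mathbf z_{\rm new}\rangle$ is distributed as $\mathcal EG$, where $G\sim N(0,1)$ is independent of $\mathcal E$.

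**Step (3): a second experiment.** Let $\delta\in(0,1]$ satisfy $\delta^2\le d^{\gamma'-\kappa}$ for some $\gamma'<\psi$. Use the prior of Proposition B.1 with $\gamma\in(\gamma',\psi)$. Let $\mathbf z'=\sqrt{1-\delta^2}\,\mathbf z+\delta\mathbf g$, with $\mathbf g$ an independent standard normal vector.

By Markov's inequality, with probability $1-o(1)$ both vectors lie in the ball of Proposition B.1 and $\|\mathbf z-\mathbf z'\|^2\le\delta^2N\log(1/\eta)$. So generating the data from $\mathbf z'$ instead of $\mathbf z$ changes the joint law of $\mathbf z$ and the data by $o(1)$ in total variation.

In this second experiment, given $\mathbf z'$ and the data, $\langle o,\mathbf z_{\rm new}\rangle$ is normal with variance $\delta^2$. Hence, uniformly in $u>0$,
$$
\mathbb P(\mathcal E|G|\le u)\le\mathbb P(\delta|G|\le u)+o(1). \tag{8}
$$

In case (a), take $\delta=u=1$. Since $\mathcal E\le1$, (8) forces $\mathcal E\to1$ in probability.

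In case (b), take $\delta^2=d^{\psi-\kappa-c/2}$ and $u=\delta d^{-c/8}$. The right side of (8) is $o(1)$, so $\mathcal E^2>d^{\psi-\kappa-3c/4}$ with probability $1-o(1)$. This is much larger than $1/k_*$, because $\psi\ge1$.

In both cases (7) gives the claimed bound with probability $1-o(1)$ under the prior. The prior gives mass $1-o(1)$ to $\mathcal F$, so the theorem follows. ∎

### B.2 Proof of Proposition B.1

Fix $q$ disjoint groups of $m=\lfloor d/(4q)\rfloor=d^{1-o(1)}$ coordinates. A *random transversal* picks one coordinate uniformly and independently from each group. The overlap $J$ of two independent transversals satisfies
$$
\mathbb P(J=j)\le(q/m)^j,\qquad\mathbb P(J=q)=m^{-q}. \tag{9}
$$

#### The case $\theta=0$

Here $\psi=1$. Let $\beta$ have independent uniform entries $\pm q^{-1/2}$ on a random transversal and zeros elsewhere. Let $g$ be a standard normal vector. With equal probabilities, set
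$$
x=g\qquad\text{or}\qquad x=(I-\beta\beta^\top)g+\beta y/\sqrt{1-\rho}.
$$
The spectrum of $\mathrm{Cov}(x)$ lies in $[1,4]$. So the prior is admissible after dividing $x$ by $\sqrt2$, which does not affect any divergence.

Put $h=\sqrt{\rho/(1-\rho)}\,\mathbf z$, and define $h'$ likewise. Their squared norms are at most $R^2=4\rho N\log(1/\eta)$. With respect to the standard Gaussian law, $\mathsf P_{\mathbf z}$ has density $(1+f_h)/2$, where
$$
\langle f_h,f_{h'}\rangle_{L^2}=\mathbb E\exp(\langle h,h'\rangle\langle\beta,\beta'\rangle)
$$
and $\beta'$ is an independent copy of $\beta$. The odd moments of $\langle\beta,\beta'\rangle$ vanish, and $\|h^{\otimes j}-h'^{\otimes j}\|\le jR^{j-1}\|h-h'\|$. Since $|\langle\beta,\beta'\rangle|\le J/q\le1$,
$$
\begin{aligned}
\chi^2(\mathsf P_{\mathbf z},\mathsf P_{\mathbf z'})&\le\frac12\sum_{j\ge1}\frac{\mathbb E\langle\beta,\beta'\rangle^{2j}}{(2j)!}\,\|h^{\otimes2j}-h'^{\otimes2j}\|^2\\
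&\le R^2\|h-h'\|^2\,\mathbb E\big[\mathbf 1_{J\ge1}e^{R^2J/q}\big].
\end{aligned}
$$
By (6), $e^{R^2/q}=d^{o(1)}$. By (9), the bound is at most $\rho^2d^{-1+o(1)}\|\mathbf z-\mathbf z'\|^2$. The Kullback–Leibler divergence is additive and at most $\chi^2$, so Pinsker's inequality finishes this case.

#### The case $\theta>0$

**Step (1): the prior.** Choose $\gamma_1\ge0$ and $\gamma_2\in(0,1)$ such that
$$
\gamma_1=0\ \text{ or }\ \gamma_1<t,\qquad\gamma_1+\gamma_2<\theta,\qquad1+2\gamma_1+\gamma_2\ge\gamma.
$$
This is possible because $\psi=1+(\theta\wedge t)+(\theta\wedge(1+t))$. Put
$$
\epsilon=\eta^2d^{-\gamma_1/2},\quad\tau^2=\epsilon^2(1-\rho),\quad\sigma^2=1-\tau^2,\quad H=d^{\gamma_2},\quad M=\lfloor d/(16H)\rfloor.
$$

Let $\beta$ be a nonnegative unit vector supported on a random transversal. The squares of its first $q-1$ nonzero entries are independent and uniform on $[\frac1q-\frac1{2q^2},\frac1q]$, and they determine the last one. Every nonzero entry then has its square in $[\frac1{2q},\frac3{2q}]$.

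The source has the following coordinates. All newly introduced variables are independent.

- *Base.* A vector $v\sim N(0,\sigma^2I_{qm})$, indexed by the $q$ groups.
- *Signal.* With probability $1/2$, one coordinate $\beta^\top v\pm\epsilon y$ with a uniform random sign. Otherwise, none.
- *Clusters.* For $a\le M$, draw $\vartheta_a$ from the density $\frac2H\sin^2(\pi\vartheta/H)$ on $[H,2H]$. Include $\mathrm{Poisson}(\vartheta_a)$ coordinates, each equal to $\eta f_a$ plus its own standard normal noise. Here $f_a\sim N(0,1)$ is the factor of the cluster.
- *Background.* $\mathrm{Poisson}(d/8)$ coordinates with law $N(0,1+1/N)$.
- *Padding.* Standard normal coordinates, up to a total of $d-r+1$.

The coordinates outside the base are put in uniformly random order. All counts, coefficients, signs and orderings belong to the prior and are the same for all subjects.

The event that some cluster has more than $4H$ coordinates, or that the background has more than $d/4$, is negligible. On this *overflow* event we use pure noise instead. Otherwise at most $3d/4+1$ coordinates are used before padding.

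The pair $(\beta^\top v,\ \beta^\top v\pm\epsilon y)$ has a covariance matrix with determinant $\sigma^2\epsilon^2$ and trace at most $3$. Each cluster has spectrum in $[1,1+4H]$. So for large $d$ the spectrum of $\mathrm{Cov}(x)$ lies in $[\epsilon^2/4,\,5H]$. The ratio of these endpoints is $d^{\gamma_1+\gamma_2+o(1)}\le\nu^2$. After a deterministic rescaling, the prior is admissible.

**Step (2): the data as a point pattern.** Over the $N$ subjects, each coordinate becomes a point of $\mathbb R^N$. Let $V\in\mathbb R^{N\times qm}$ contain the base. From now on, let $F=(f_1,\dots,f_M)$ denote the values of the factors, with $f_a\in\mathbb R^N$. The law of $(V,F)$ does not depend on $\mathbf z$.

For $x\in\mathbb R^N$, define two probability densities on $\mathbb R^N$:
$$
\varphi(x)=\phi_1(\,\cdot-x),\qquad g_V(x)=\mathbb E_\beta\,\phi_{\tau^2}(\,\cdot-V\beta-x).
$$
Note that $\mathbb E_Vg_V(x)=\varphi(x)$. For a function $g$ on $\mathbb R^N$, put $\|g\|_*^2=\int g^2/\phi_{1+1/N}$.

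Given $F$ and $\vartheta$, the cluster and background points form a Poisson process $\Xi$ with intensity
$$
\iota_\vartheta=\tfrac d8\,\phi_{1+1/N}+\sum_a\vartheta_a\varphi(\eta f_a).
$$
Let $\mathsf R$ be its law given $F$, averaged over $\vartheta$. For integrable $g$, define the signed measure $g\star\mathsf R$ by
$$
(g\star\mathsf R)(\Phi)=\int g(x)\,\mathbb E_{\mathsf R}\Phi(\Xi+\delta_x)\,dx
$$
for bounded measurable $\Phi$. When $g$ is a density, this adds one independent point drawn from $g$.

Put $h=\epsilon\sqrt\rho\,\mathbf z$ and $h'=\epsilon\sqrt\rho\,\mathbf z'$. By (6), both have norm at most $\eta$ for large $d$. Given $(V,F,\mathbf z)$, the unordered signal, cluster and background points have law
$$
\mathsf Q_h=\tfrac12\mathsf R+\tfrac14\{g_V(h)+g_V(-h)\}\star\mathsf R.
$$
Barring overflow, the data arise from $V$ and this pattern by padding and shuffling, which do not involve $\mathbf z$.

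For a smooth map $G$ from $\mathbb R^N$ to a Hilbert space, define
$$
\mathsf DG=\tfrac12\{G(h)+G(-h)-G(h')-G(-h')\},\qquad\Delta=\|h+h'\|\,\|h-h'\|.
$$
Then $\mathsf Q_h-\mathsf Q_{h'}=\frac12(\mathsf Dg_V)\star\mathsf R$. Also, $2\mathsf DG$ is the average of $\nabla^2G[h+h',h-h']$ over the parallelogram with vertices $\pm h,\pm h'$. Hence
$$
\|\mathsf DG\|\le\Delta\sup_{\|x\|\le\eta}\|\nabla^2G(x)\|, \tag{10}
$$
where derivatives are normed as multilinear maps.

**Step (3): three lemmas.** The first says that changes along the cluster densities are hard to detect.

**Lemma B.2.** *Let $g=\sum_aw_a\varphi(\eta f_a)+g_0$, with $\sum_aw_a=0$ and $\int g_0=0$. For every bounded measurable $\Phi$,*
$$
|(g\star\mathsf R)(\Phi)|\le C\Big(\frac{\|w\|}H+\frac{\|g_0\|_*}{\sqrt d}\Big)\|\Phi\|_{L^2(\mathsf R)}.
$$

The second says that the average effect of changing $\mathbf z$ is nearly such a change.

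**Lemma B.3.** *For $F$ outside a negligible event that does not depend on $h,h'$, there are weights with $\sum_aw_a=0$ such that*
$$
\|w\|^2\le\frac{\Delta^2d^{o(1)}}M,\qquad\Big\|\mathsf D\varphi-\sum_aw_a\varphi(\eta f_a)\Big\|_*^2\le\Delta^2d^{-1+o(1)}.
$$

The third says that the effect is close to its average.

**Lemma B.4.** $\ \mathbb E_V\|\mathsf Dg_V-\mathsf D\varphi\|_*^2\le\Delta^2d^{-1+o(1)}$.

Apply Lemma B.2 to $g=\mathsf Dg_V$, which has integral zero, with the weights of Lemma B.3. Recall that $\chi^2(\mathsf Q_h,\mathsf Q_{h'})$ is the supremum of $\{(\mathsf Q_h-\mathsf Q_{h'})(\Phi)\}^2$ over bounded $\Phi$ with $\|\Phi\|_{L^2(\mathsf Q_{h'})}\le1$. Since $\mathsf Q_{h'}\ge\mathsf R/2$, we get, for $F$ outside the negligible event,
$$
\mathbb E_V\,\chi^2(\mathsf Q_h,\mathsf Q_{h'})\le\Delta^2d^{o(1)}\Big(\frac1{MH^2}+\frac1{d^2}\Big)=\Delta^2d^{-1-\gamma_2+o(1)}.
$$
Moreover, $\Delta^2\le4\epsilon^4\rho^2N\log(1/\eta)\|\mathbf z-\mathbf z'\|^2$. So the last display is at most $\rho^2d^{-\gamma+o(1)}\|\mathbf z-\mathbf z'\|^2$.

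Now condition on the $K$ copies of $F$, add the Kullback–Leibler divergences of the sources, and apply Pinsker's inequality. Overflow and the exceptional values of $F$ contribute $o(1)$ to the total variation. ∎

### B.3 Proof of Lemma B.2

By the Mecke formula [17, Chapter 4],
$$
(g_0\star\mathsf R)(\Phi)=\mathbb E\Big[\Phi(\Xi)\sum_{x\in\Xi}\frac{g_0(x)}{\iota_\vartheta(x)}\Big].
$$
Given $\vartheta$, the sum has mean $\int g_0=0$ and variance $\int g_0^2/\iota_\vartheta\le8\|g_0\|_*^2/d$. The Cauchy–Schwarz inequality gives the second term of the bound.

For the first term, differentiating the Poisson probabilities gives
$$
\frac{\partial}{\partial\vartheta_a}\mathbb E_\vartheta\Phi=\int\phi_1(x-\eta f_a)\,\mathbb E_\vartheta[\Phi(\Xi+\delta_x)-\Phi(\Xi)]\,dx.
$$
Multiply by $w_a$ and sum over $a$. The terms $\Phi(\Xi)$ cancel because $\sum_aw_a=0$. Let $\varrho$ be the density of $\vartheta_a$, which vanishes at both endpoints. Averaging over $\vartheta$ and integrating by parts gives
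$$
\Big(\sum_aw_a\varphi(\eta f_a)\star\mathsf R\Big)(\Phi)=-\mathbb E\Big[\Phi(\Xi)\sum_aw_a\frac{\varrho'}{\varrho}(\vartheta_a)\Big].
$$
The scores $(\varrho'/\varrho)(\vartheta_a)$ are independent and centered, with variance $4\pi^2/H^2$. Apply the Cauchy–Schwarz inequality again. ∎

### B.4 Proof of Lemma B.3

Let $\ell=1+\lceil\log d/\log(1/\eta)\rceil$, so that $\eta^{\ell-1}\le1/d$. Let $\mathbf p(x)$ list the orthonormal product Hermite polynomials on $\mathbb R^N$ of degree at most $\ell$. By (6), its length is at most $(N+1)^\ell=d^{o(1)}$. Also $C^\ell=d^{o(1)}$ for every constant $C$.

**Step (1): the good event.** Put $\widehat G=M^{-1}\sum_a\mathbf p(f_a)\mathbf p(f_a)^\top$, so that $\mathbb E\widehat G=I$.

Gaussian hypercontractivity [10, Chapter 5] states that $\|p\|_{L^j}\le(j-1)^{\ell/2}\|p\|_{L^2}$ for $j\ge2$ and polynomials $p$ of degree at most $\ell$. Thus, for fixed $j$, each entry of $\mathbf p\mathbf p^\top$ has $L^j$ norm at most $(2j)^\ell=d^{o(1)}$. The Marcinkiewicz–Zygmund inequality gives
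$$
\mathbb E\|\widehat G-I\|_{\rm F}^j\le\big(d^{o(1)}/\sqrt M\big)^j.
$$
Here $M=d^{1-\gamma_2+o(1)}$ and $j$ is arbitrary. So $\widehat G\succeq I/2$ outside a negligible event.

By (6), $1/\eta\ge(N\log d)^2$ for large $d$. So we also have $\max_a\|f_a\|^2\le1/\eta$ outside a negligible event.

**Step (2): the weights.** Put
$$
\mathbf m=\mathsf D[\mathbf p(\cdot/\eta)],\qquad w_a=M^{-1}\mathbf p(f_a)^\top\widehat G^{-1}\mathbf m.
$$
Then $\sum_aw_a\mathbf p(f_a)=\mathbf m$. Equivalently,
$$
\sum_aw_a\,p(\eta f_a)=\mathsf Dp\quad\text{for every polynomial $p$ of degree at most }\ell. \tag{11}
$$
Taking $p=1$ gives $\sum_aw_a=0$. Also $\|w\|^2=\mathbf m^\top\widehat G^{-1}\mathbf m/M\le2\|\mathbf m\|^2/M$.

The univariate orthonormal Hermite polynomials satisfy $p_j'=\sqrt j\,p_{j-1}$ and Cramér's inequality $|p_j(x)|\le2e^{x^2/4}$. Each entry of $\mathbf p$ has at most $\ell$ nonconstant factors. So its Hessian has norm at most $2^{\ell+1}\ell$ on the unit ball. By (10), $\|\mathbf m\|\le\Delta\eta^{-2}d^{o(1)}=\Delta d^{o(1)}$. This proves the bound on $\|w\|$.

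**Step (3): the remainder.** We have $\int\varphi(x)\varphi(x')/\phi_1=e^{\langle x,x'\rangle}$. So, as a map into $L^2(1/\phi_1)$, $\varphi$ is isometric to $x\mapsto(x^{\otimes j}/\sqrt{j!})_{j\ge0}$.

Let $\mathcal T(x)$ be the sum of the terms of $\varphi(x)$ of degree greater than $\ell$. For $\|x\|\le1$,
$$
\|\mathcal T(x)\|\le C\|x\|^{\ell+1},\qquad\|\nabla^2\mathcal T(x)\|\le C\|x\|^{\ell-1}.
$$
The same bounds hold in the norm $\|\cdot\|_*$, because $\phi_1\le\sqrt e\,\phi_{1+1/N}$.

By (11), the terms of degree at most $\ell$ cancel from the remainder. Since $\|\eta f_a\|\le\sqrt\eta$, its norm is
$$
\Big\|\mathsf D\mathcal T-\sum_aw_a\mathcal T(\eta f_a)\Big\|_*\le C\Delta\eta^{\ell-1}+C\sqrt M\,\|w\|\,\eta^{(\ell+1)/2}\le\Delta d^{-1/2+o(1)}.
$$
This proves the lemma. ∎

### B.5 Proof of Lemma B.4

**Step (1): a second moment formula.** Let $\beta'$ be an independent copy of $\beta$, and let $J$ be the overlap of their supports. Put
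$$
\omega=1-\sigma^2\langle\beta,\beta'\rangle,\qquad\omega'=\omega+2/N.
$$
Add independent $N(0,\tau^2I)$ vectors to $V\beta$ and $V\beta'$. Given $\beta$ and $\beta'$, the two resulting vectors have joint density
$$
(a,a')\mapsto\phi_{2\omega}(a-a')\,\phi_{1-\omega/2}\big((a+a')/2\big).
$$
Evaluate it at $(a-x,a-x')$ and integrate over $a$ against $1/\phi_{1+1/N}(a)$. This gives $\mathbb E_V\langle g_V(x),g_V(x')\rangle_*=\mathbb E\,\Gamma_\omega(x,x')$, where
$$
\Gamma_\omega(x,x')=\frac{(1+1/N)^N}{(\omega\omega')^{N/2}}\exp\Big(-\frac{\|x-x'\|^2}{4\omega}+\frac{\|x+x'\|^2}{4\omega'}\Big).
$$

Apply $\mathsf D$ in both arguments. If $J=0$, then $\omega=1$ and $(\mathsf D\otimes\mathsf D)\Gamma_1=\|\mathsf D\varphi\|_*^2\ge0$. Since $\mathbb E_V\mathsf Dg_V=\mathsf D\varphi$,
$$
\mathbb E_V\|\mathsf Dg_V-\mathsf D\varphi\|_*^2\le\mathbb E\big[\mathbf 1_{J\ge1}(\mathsf D\otimes\mathsf D)\Gamma_\omega\big].
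$$

For $\|x\|,\|x'\|\le\eta$, we have $\|x+x'\|^2/(4\omega')\le N\eta^2/2\le1$. The derivatives of order at most four of $e^{-\|a\|^2}$ on $\mathbb R^N$, and of $e^{\|a\|^2}$ on the unit ball, are bounded by an absolute constant. By the Leibniz rule and $\omega\le\omega'$, the fourth derivative of $\Gamma_\omega$ has norm at most $C\omega^{-2}(\omega\omega')^{-N/2}$ at such points. Two applications of (10) give
$$
\mathbb E_V\|\mathsf Dg_V-\mathsf D\varphi\|_*^2\le C\Delta^2\,\mathbb E\big[\mathbf 1_{J\ge1}\,\omega^{-2}(\omega\omega')^{-N/2}\big]. \tag{12}
$$

**Step (2): partial overlap.** Let $1\le J=j<q$. The bounds on the entries of $\beta$ give $\langle\beta,\beta'\rangle\le3j/(2q)$ and $\|\beta-\beta'\|^2\ge1/q$. Hence
$$
\omega'\ge\omega\ge\Big(1-\frac{3j}{2q}\Big)\vee\frac1{2q}\ge(2q)^{-3j/q}.
$$
For the last inequality, use the second term if $j\ge q/3$. Otherwise use $1-x\ge e^{-2x}$ on $[0,1/2]$.

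By (6) and (9), these values of $J$ contribute to the expectation in (12) at most
$$
\sum_{j\ge1}\Big\{\frac qm\,(2q)^{3(N+2)/q}\Big\}^j=d^{-1+o(1)}.
$$

**Step (3): full overlap.** Let $J=q$. We have $\omega'\ge2/N$ and
$$
\omega=\tau^2+\tfrac12\sigma^2\|\beta-\beta'\|^2\ge\tfrac14\big(\epsilon\vee\|\beta-\beta'\|\big)^2.
$$
The first $q-1$ squared entries of $\beta$ are independent, with densities at most $2q^2$. Hence $\mathbb P(\|\beta-\beta'\|\le u\mid J=q)\le(8q^2u)^{q-1}$. Since $q\le N$,
$$
\begin{aligned}
\mathbb E\big[(\epsilon\vee\|\beta-\beta'\|)^{-N-4}\mid J=q\big]&\le(N+4)\int_\epsilon^\infty u^{-N-5}(8q^2u)^{q-1}\,du\\
&\le(N+4)(8q^2)^{q-1}\epsilon^{-(N+5-q)}.
\end{aligned}
$$
By (6) and (9), the contribution of $J=q$ is therefore at most
$$
m^{-q}(CN)^{CN}\epsilon^{-(N+5-q)}=d^{-q+\gamma_1(N+5-q)/2+o(q)}.
$$

Now $N+5-q=n-s+2r+6$ and $q-1=s-r-1$. Since $\gamma_1=0$ or $\gamma_1<t$, there is a fixed $c_0>0$ such that $\gamma_1(N+5-q)/2\le(1-c_0)(q-1)$ for large $d$. The exponent is then at most
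$$
-1-(c_0-o(1))(q-1)+o(1)\le-1+o(1).
$$
Together with (12) and Step (2), this proves the lemma. ∎

## References

[1] E. G. Boman, D. Chen, O. Parekh, and S. Toledo. On factor width and symmetric H-matrices. *Linear Algebra and its Applications*, 405, 2005.

[2] T. T. Cai, Z. Ma, and Y. Wu. Optimal estimation and rank detection for sparse spiked covariance matrices. *Probability Theory and Related Fields*, 161, 2015.

[3] J. D. Carroll. Generalization of canonical correlation analysis to three or more sets of variables. *Proceedings of the 76th Annual Convention of the American Psychological Association*, 1968.

[4] J. Fan and Y. Liao. Learning latent factors from diversified projections and its applications to over-estimated and weak factors. *Journal of the American Statistical Association*, 117, 2022.

[5] C. Gao, Z. Ma, Z. Ren, and H. H. Zhou. Minimax estimation in sparse canonical correlation analysis. *The Annals of Statistics*, 43, 2015.

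[6] C. Gao, Z. Ma, and H. H. Zhou. Sparse CCA: Adaptive estimation and computational barriers. *The Annals of Statistics*, 45, 2017.

[7] S. Gao and Z. Ma. Sparse GCA and thresholded gradient descent. arXiv:2107.00371, 2021.

[8] L. Guan. $\ell_1$-norm constrained multi-block sparse canonical correlation analysis via proximal gradient descent. arXiv:2201.05289, 2022.

[9] N. Halko, P.-G. Martinsson, and J. A. Tropp. Finding structure with randomness: Probabilistic algorithms for constructing approximate matrix decompositions. *SIAM Review*, 53, 2011.

[10] S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

[11] F. John. Extremum problems with inequalities as subsidiary conditions. In *Studies and Essays Presented to R. Courant*. Interscience, 1948.

[12] S. Jung and J. S. Marron. PCA consistency in high dimension, low sample size context. *The Annals of Statistics*, 37, 2009.

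[13] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. On the power of preconditioning in sparse linear regression. arXiv:2106.09207, 2021.

[14] J. Kelner, F. Koehler, R. Meka, and D. Rohatgi. Lasso with latents: Efficient estimation, covariate rescaling, and computational-statistical gaps. *Conference on Learning Theory*, 2024.

[15] J. R. Kettenring. Canonical analysis of several sets of variables. *Biometrika*, 58, 1971.

[16] J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canadian Journal of Mathematics*, 12, 1960.

[17] G. Last and M. Penrose. *Lectures on the Poisson Process*. Cambridge University Press, 2017.

[18] J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16, 1948.

[19] M. Sørensen, C. I. Kanatsoulis, and N. D. Sidiropoulos. Generalized canonical correlation analysis: A subspace intersection approach. arXiv:2003.11205, 2020.

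[20] N. Verzelen. Minimax risks for sparse regressions: Ultra-high dimensional phenomenons. *Electronic Journal of Statistics*, 6, 2012.

[21] Y. Wu and P. Yang. Polynomial methods in statistical inference: Theory and practice. *Foundations and Trends in Communications and Information Theory*, 17, 2020.

[22] Y. Yang and C. Ma. Estimating shared subspace with AJIVE: The power and limitation of multiple data matrices. arXiv:2501.09336, 2025.
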